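# The Accuracy Price of Demographic Parity with Noisy Protected Groups of Known Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2020) proposed robust constraints that guarantee fairness on the true protected groups when only a proxy with error rate $\gamma$ is observed. If the proxy may err anywhere, such a guarantee can cost constant accuracy however small $\gamma$ is. We determine how much of this cost can be removed when the true group is known to be a function of the features from a given class. We consider demographic parity with slack $\alpha\le\gamma/4$, two groups of equal size, unrestricted stochastic classifiers, and a known observed distribution.

First, in the worst case over distributions, the cost is $\Theta(\min\{1,\mathfrak s\gamma\})$ for every class with anchored star number $\mathfrak s\ge3$. In particular, it stays constant for halfplanes. Second, for standard Gaussian features in $\mathbb R^d$ with a halfspace group and a halfspace proxy, the worst-case cost over labels is
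$$\Theta\big(\min\{1,\ \gamma\sqrt d,\ \gamma\sqrt{\log(\gamma/\alpha)}\}\big).$$
Both lower bounds hold even when the confusion matrix is known exactly and a perfectly accurate, perfectly fair classifier exists. Third, in the Gaussian model, labels that depend only on the proxy's score cost $O(\gamma)$ when $\gamma$ is known exactly. For small $\gamma$ and high enough dimension, any uncertainty about $\gamma$ raises their worst-case cost under exact parity to a constant.

## 1 Introduction

Fairness constraints refer to protected groups $G$, but the available labels $\hat G$ often come from a separately trained classifier. Wang et al. [1] showed that enforcing the constraints on $\hat G$ leaves a violation of at most the noise level $\gamma$ on $G$. They also gave two robust formulations that remove this violation. Distributionally robust optimization (DRO) uses an upper bound on the noise level, and soft group assignments use the full confusion matrix. Both lose accuracy in their experiments. As future work they list a better calibrated uncertainty set and the effect of mismatch between the main and auxiliary datasets.

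Both formulations allow the proxy's mistakes to fall on an arbitrary set of people. Against that adversary a constant loss is unavoidable once the slack is well below $\gamma$ (see [2] and Section 4.1). A natural way to shrink the uncertainty set is to use the form of the groups. If a linear model predicts $G$ well, one might assume that $G$ is itself a halfspace and guard only against the halfspaces that fit the noise model. We ask how much accuracy such an assumption can recover, and whether an exact confusion matrix recovers more than a bound on the noise.

We study demographic parity with slack $\alpha\le\gamma/4$ for two groups of equal size, at the population level and with unrestricted stochastic classifiers. The *price* is the worst-case excess error of the best classifier guaranteed to be fair, relative to the best fair classifier that knows $G$.

**Contributions:**

1. For any class of groups with anchored star number $\mathfrak s\ge 3$, the distribution-free price is $\Theta(\min\{1,\mathfrak s\gamma\})$. Finite VC dimension does not make it vanish with $\gamma$.
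2. For a halfspace group and proxy under Gaussian features, the price is $\Theta(\min\{1,\gamma\sqrt d,\gamma\sqrt{\log(\gamma/\alpha)}\})$, with or without the exact confusion matrix. This is our main result.
3. In that model, suppose the labels depend only on the proxy's score and $\gamma$ is known to relative precision $\eta$. Put $K=\log(\gamma/\alpha)/\log(1/\eta)$. For small $\gamma$ and $\eta$, large $K$ and high enough dimension, the price is $\Theta(\min\{1,\gamma\sqrt K\})$. For $\eta=0$ it is $O(\gamma)$.

The first two upper bounds come from a simple procedure: solve the naïve problem, flip a coin for people whose group is in doubt, and rebalance the rest. One might expect to do much better. Parity constrains only averages, so a classifier could arrange for the proxy's mistakes to cancel. The third result shows that cancellation does help for symmetric labels. Most of our work goes into constructing labels for which it saves only a constant factor.

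## 2 Related work

**Fairness with noisy protected groups:** The closest lower bounds are due to Celis, Mehrotra and Vishnoi [2]. Under adversarial perturbations of the group labels, they show that a violation well below the noise level costs constant accuracy. They also give an example in which the DRO approach of [1] has accuracy near $1/2$. Their adversary is not restricted to a class of groups.

Kallus, Mao and Zhou [3] characterize the disparities consistent with a main and an auxiliary dataset, optionally under smoothness restrictions. Lamy et al. [4] obtain guarantees from a mixture model of the noise. Diana et al. [5] use joint samples of features and groups to train a proxy for a given family of classifiers. Shah et al. [6] reduce a Gaussian problem with an uncertain continuous attribute to a robust quadratic program. Kenfack et al. [7] use the proxy's confidence when imposing constraints. We know of no earlier matching bounds on the price for a class of groups.

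**Structured groups:** Kearns et al. [8] and Hébert-Johnson et al. [9] require fairness for every group in a class. We require it only for those members that fit the noise model.

**Active learning and abstention:** The star number and its control of disagreement regions are due to Hanneke and Yang [10]. We add two anchor points to keep the groups balanced. The region on which we flip a coin is an abstention region in the sense of Zhang and Chaudhuri [11], and the bands we use for halfspaces are standard [12]. Optimality results for abstention do not give our lower bounds, because abstention counts mistakes without signs.

## 3 Optimization problem setup

Let $Z$ denote everything observed at prediction time, including the features $X$ and the proxy $\hat G$. Its law $P$ is nonatomic. The variables $Y,G,\hat G$ take values in $\{\pm1\}$, and $G$ and $\hat G$ are *balanced*, meaning that they have mean zero.

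We identify a stochastic classifier with its mean prediction $F(Z)\in[-1,1]$, so that $\operatorname{err}(F)=(1-\mathbb E[FY])/2$. Demographic parity in the form used in [1], with slack $\alpha$, asks that each group's positive rate exceed the overall rate by at most $\alpha$. For balanced groups this reads $|\mathbb E[FG]|\le2\alpha$.

An *uncertainty set* $\mathcal U$ is a nonempty set of balanced functions $h(Z)\in\{\pm1\}$ with $P(h\ne\hat G)\le\gamma$. The robust problem is
$$\operatorname{opt}(\mathcal U)=\min_F\ \operatorname{err}(F)\quad\text{s.t.}\quad|\mathbb E[Fh]|\le2\alpha\quad\forall h\in\mathcal U.\tag{1}$$
The minimum is attained by weak* compactness. Write $\operatorname{opt}(h)=\operatorname{opt}(\{h\})$, so that the naïve problem has value $\operatorname{opt}(\hat G)$. The price is
$$\Pi(\mathcal U)=\sup_{\text{laws of }Y\mid Z}\ \sup_{h\in\mathcal U}\ \big(\operatorname{opt}(\mathcal U)-\operatorname{opt}(h)\big).$$
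It is nondecreasing in $\mathcal U$. It is at most $1/2$ because $F=0$ is feasible.

Given a class $\mathcal H$ of $\pm1$-valued functions of $X$, we consider two sets:

- $\mathcal U_{\le\gamma}$ contains the balanced $h\in\mathcal H$ with $P(h\ne\hat G)\le\gamma$. This is the side information used by DRO.
- $\mathcal U_{=\gamma}$ contains those with $P(h\neq\hat G)=\gamma$. For balanced labels the error rate determines the confusion matrix, so this is the side information used by soft group assignments.

All members of either set give the same observed distribution and the same side information. A method that guarantees parity for the true group must therefore output a feasible point of (1). Lower bounds on $\operatorname{opt}(\mathcal U)$ thus apply to every such method, whatever its sample size or running time. By averaging, they also apply to randomized methods whose guarantee holds in expectation.

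Throughout, $0<\gamma\le1/4$, and $c,C$ are positive absolute constants that may change between lines. We set $\log(\gamma/0)=\infty$.

## 4 Bounds for general classes of groups

### 4.1 Bounding the price from above and below

The first lemma analyzes the coin-flipping procedure.

**Lemma 1.** (Proof in Appendix A.1.) *Let $\alpha\le\gamma$. Suppose a set $R$ satisfies $P(h\ne\hat G,\ Z\notin R)\le\alpha$ for all $h\in\mathcal U$. Then $\Pi(\mathcal U)\le3P(R)+6\gamma$.*

For lower bounds we use weak duality. A *witness* is a function $g=\int h\,d\mu(h)$, where $\mu$ is a finite signed measure on a measurably parametrized subfamily of $\mathcal U$. Let $\|\mu\|$ denote its total variation norm, and put $T(v)=\min\{|v|,2-|v|\}$.

**Lemma 2.** (Proof in Appendix A.1.) *Let $g$ be a witness.*

*(a) For any label $Y$, $\ \operatorname{opt}(\mathcal U)\ge\frac12(1-\mathbb E|Y-g|)-\alpha\|\mu\|$.*

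*(b) Suppose $P(g\ne0)\le1/2$. For each $h^*\in\mathcal U$ there is a label $Y=Y(Z)$ with $\mathbb E[Yh^*]=0$, and hence $\operatorname{opt}(h^*)=0$, such that*
$$\operatorname{opt}(\mathcal U)\ge\tfrac12\mathbb E\,T(g)-\alpha\|\mu\|.$$

As a baseline, allow every function of $Z$ as a group. Let $Y=Y(Z)$ be balanced and independent of $\hat G$. In each of the two cells of $(\hat G,Y)$ where $\hat G\ne Y$, flip $\hat G$ on a random $2\gamma$ fraction. This gives a random member of $\mathcal U_{=\gamma}$ with mean $\hat G+2\gamma(Y-\hat G)$. Subtracting the same construction for $-Y$ shows that $Y$ is itself a witness with $\|\mu\|\le1/(2\gamma)$. Hence
$$\operatorname{opt}(\mathcal U_{=\gamma})\ge\tfrac12(1-\alpha/\gamma),$$
even though $Y$ is exactly fair when the true flips are independent of $Y$.

### 4.2 The distribution-free price

The *anchored star number* $\mathfrak s$ of $\mathcal H$ is the supremum of those $k$ for which there are points $x_1,\dots,x_k,x_+,x_-$ and functions $h_0,\dots,h_k\in\mathcal H$ such that:

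- for $1\le i,j\le k$, we have $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$;
- $h_i(x_+)=1$ and $h_i(x_-)=-1$ for all $0\le i\le k$.

**Theorem 1.** (Proof in Appendix A.2.) *Let $3\le\mathfrak s\le\infty$ and $0\le\alpha\le\gamma/4$. With suprema over the laws $P$ for which the sets are nonempty,*
$$\tfrac1{24}\min\{1,\mathfrak s\gamma\}\le\sup_P\Pi(\mathcal U_{=\gamma})\le\sup_P\Pi(\mathcal U_{\le\gamma})\le9\min\{1,\mathfrak s\gamma\}.$$

Intervals on the line have $\mathfrak s=4$, so exact parity costs $O(\gamma)$. Halfplanes have $\mathfrak s=\infty$. To see this, take points $x_i$ on a concave parabola and let $h_i$ be the closed halfplane above the tangent at $x_i$. Let $h_0$ be an upper halfplane that misses the parabola, and place the anchors far above and far below. Thus linear structure helps only together with an assumption on the features.

## 5 Halfspace groups with Gaussian features

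Let $Z=X\sim N(0,I_d)$, let $\hat G=\operatorname{sign}(X_1)$, and let $\mathcal H$ be the class of halfspaces.

**Theorem 2.** (Proof in Appendix B.) *For all $d\ge2$ and $0\le\alpha\le\gamma/2$,*
$$c\,\Delta\le\Pi(\mathcal U_{=\gamma})\le\Pi(\mathcal U_{\le\gamma})\le C\,\Delta,\qquad\Delta=\min\big\{1,\ \gamma\sqrt d,\ \gamma\sqrt{\log(\gamma/\alpha)}\big\}.$$
*For every true group $h^*\in\mathcal U_{=\gamma}$, the lower bound holds for a noiseless label that is exactly fair to $h^*$.*

For example, at $\alpha=\gamma^2$ the structure reduces the price from nearly $1/2$ to $O(\gamma\sqrt{\log(1/\gamma)})$ in every dimension. At $\alpha=0$ the price remains a constant once $d\ge\gamma^{-2}$.

### 5.1 Coordinates

A balanced halfspace passes through the origin, and its disagreement with $\hat G$ is its angle to $\hat G$ divided by $\pi$. Put
$$\tau=\tan(\pi\gamma)\in[\pi\gamma,4\gamma],\qquad z=X_1/\tau,\qquad y=(X_2,\dots,X_d),\qquad h_a=\operatorname{sign}(z-a\cdot y).$$
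Then $\mathcal U_{\le\gamma}=\{h_a:|a|\le1\}$ and $\mathcal U_{=\gamma}=\{h_a:|a|=1\}$. The density of $z$ is at most $\tau/2$ everywhere and at least $\tau/5$ on $|z|\le1/\tau$.

### 5.2 Constructing the witness

Each $h_a$ differs from $\hat G$ mostly where $|z|=O(1)$. To obtain a price of order $\gamma J$, we need a witness that has constant size across a band $|z|\lesssim J$ and is not much larger near $z=0$. Radial averaging cannot produce one, because all admissible $a$ have the same length. We proceed in three steps.

1. We evaluate the cap integrals of a Poisson-type kernel on the sphere $S^n$ at an imaginary parameter (Lemma 3). This adapts the complex-source construction of focused beams [13].
2. We show that the $L^{9/8}$ norm of these integrals, taken over the direction of the kernel, concentrates at one cap height up to sign (Lemma 4). In Gaussian space this is a layer of constant width near $|z|=0.606\sqrt n$.
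3. We add randomly rotated copies with $9/8$-stable coefficients, for $n=j^2$ and $J/2<j\le J$. The stable coefficients turn an $L^{9/8}$ norm into the typical size of the sum. This device is borrowed from Stein's maximal principle and Maurey's factorization theory [14, 15].

The resulting measure has norm $e^{O(J^2)}$, which permits $J\asymp\sqrt{\log(\gamma/\alpha)}$.

## 6 Mismatch in the noise level

By Theorem 2, an exact confusion matrix does not improve the order of the worst-case price. For simple labels it helps a great deal, but the benefit depends on its precision.

In the model of Section 5, let $\mathcal U_{\gamma,\eta}$ contain the balanced halfspaces with $(1-\eta)\gamma\le P(h\ne\hat G)\le\gamma$. Let $\Pi_1$ denote the price when the law of $Y$ given $X$ may depend only on the proxy's score $X_1$.

**Theorem 3.** (Proof in Appendix C.) *Let $d\ge2$ and $0\le\alpha\le\gamma/2$.*

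*(a) $\Pi_1(\mathcal U_{\gamma,0})\le6\gamma$.*

*(b) There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\gamma,\eta\le c_0$, let $\alpha>0$, and put $K=\log(\gamma/\alpha)/\log(1/\eta)$. Then*
$$\Pi_1(\mathcal U_{\gamma,\eta})\le C\min\{1,\gamma\sqrt{1+K}\}.$$
*If $K\ge C_0$ and $d$ is large enough in terms of $\gamma,\alpha,\eta$, then also*
$$\Pi_1(\mathcal U_{\gamma,\eta})\ge c\min\{1,\gamma\sqrt K\}.$$

The hard label in (b) is a step function of $X_1$ that is exactly fair to every member of $\mathcal U_{=\gamma}$. At $\alpha=0$, its robust error is therefore zero when the confusion matrix is known exactly. For any $\eta>0$ and high enough dimension, its robust error is at least an absolute constant. This separates the two kinds of side information in [1].

## 7 Conclusion

We have determined, up to constants, how much a known form for the groups can reduce the cost of a robust parity guarantee, both distribution-free and for Gaussian halfspaces. In both cases, post-processing the naïve solution with a coin flip is optimal up to a constant factor for worst-case labels.

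Our results concern two balanced groups and demographic parity at the population level. We do not treat equalized odds or finite-sample upper bounds, and the sharp constant in Theorem 2 remains open.

## Broader Impact

Real protected groups need not be simple functions of recorded features, and the upper bounds give no guarantee when that assumption fails. The lower bounds apply to every larger uncertainty set. Coin flipping also places the loss of accuracy on people whose group is ambiguous to the proxy, which may be unacceptable even when parity holds.

## References

[1] S. Wang, W. Guo, H. Narasimhan, A. Cotter, M. Gupta, M. I. Jordan. Robust optimization for fairness with noisy protected groups. NeurIPS 2020.

[2] L. E. Celis, A. Mehrotra, N. K. Vishnoi. Fair classification with adversarial perturbations. arXiv:2106.05964.

[3] N. Kallus, X. Mao, A. Zhou. Assessing algorithmic fairness with unobserved protected class using data combination. arXiv:1906.00285.

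[4] A. Lamy, Z. Zhong, A. K. Menon, N. Verma. Noise-tolerant fair classification. arXiv:1901.10837.

[5] E. Diana et al. Multiaccurate proxies for downstream fairness. arXiv:2107.04423.

[6] A. Shah et al. Group fairness with uncertainty in sensitive attributes. arXiv:2302.08077.

[7] P. J. Kenfack, S. Ebrahimi Kahou, U. Aïvodji. Fairness under demographic scarce regime. arXiv:2307.13081.

[8] M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering. ICML 2018.

[9] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration. ICML 2018.

[10] S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.

[11] C. Zhang, K. Chaudhuri. Beyond disagreement-based agnostic active learning. arXiv:1407.2657.

[12] M.-F. Balcan, A. Broder, T. Zhang. Margin based active learning. COLT 2007.

[13] G. A. Deschamps. Gaussian beam as a bundle of complex rays. Electronics Letters, 1971.

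[14] E. M. Stein. On limits of sequences of operators. Annals of Mathematics, 1961.

[15] B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. Astérisque 11, 1974.

[16] R. O'Donnell. *Analysis of Boolean Functions*, Chapters 9 and 11. Cambridge University Press, 2014.

## A Proofs for Section 4

### A.1 Proofs of the two lemmas

**Proof of Lemma 1.** For classifiers $F,H$ and $\kappa\in\mathbb R$, call
$$F'=\frac{F-\kappa H}{1+|\kappa|}$$
a *correction of $F$ by $H$*. It is a classifier, and $|F'-F|\le2|\kappa|$, so $\operatorname{err}(F')\le\operatorname{err}(F)+|\kappa|$.

If $F$ is feasible for $h\in\mathcal U$, then $|\mathbb E[F\hat G]|\le2\alpha+2\gamma$. A correction by $\hat G$ with $|\kappa|\le2\gamma$ makes it feasible for $\hat G$. Hence
$$\operatorname{opt}(\hat G)\le\operatorname{opt}(h)+2\gamma.\tag{2}$$

We may assume $P(R)\le1/2$. Let $\hat F$ solve the naïve problem and put $F_1=\hat F\mathbf 1_{R^c}$. This adds at most $P(R)/2$ to the error, and $|\mathbb E[F_1\hat G]|\le2\alpha+P(R)$.

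Correct $F_1$ by $\hat G\mathbf 1_{R^c}$ with $\kappa=\mathbb E[F_1\hat G]/P(R^c)$, so that $|\kappa|\le4\alpha+2P(R)$. The result $F_2$ vanishes on $R$ and has $\mathbb E[F_2\hat G]=0$. For every $h\in\mathcal U$,
$$|\mathbb E[F_2h]|\le2P(h\ne\hat G,\ Z\notin R)\le2\alpha.$$
The total excess error is at most $2\gamma+4\alpha+\frac52P(R)$. ∎

**Proof of Lemma 2.** For feasible $F$,
$$\mathbb E[FY]=\mathbb E[F(Y-g)]+\int\mathbb E[Fh]\,d\mu(h)\le\mathbb E|Y-g|+2\alpha\|\mu\|.$$
This proves (a).

For (b), set $Y=\operatorname{sign}(g)$ on $\{g\ne0\}$. On $\{g=0\}$, set $Y=h^*$ on one part and $Y=-h^*$ on the rest. Since $P$ is nonatomic and $P(g=0)\ge P(g\neq0)$, the parts can be chosen so that $\mathbb E[Yh^*]=0$. Now $1-|Y-g|=T(g)$ pointwise, and (a) applies. ∎

### A.2 Proof of Theorem 1

**Upper bound.** We may assume $\mathfrak s\gamma<1/8$. Fix $h_0\in\mathcal U_{\le\gamma}$. For $h\in\mathcal U_{\le\gamma}$ let $D_h=\{h\ne h_0\}$, so that $P(D_h)\le2\gamma$.

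Given finitely many such sets, pass to a minimal subfamily with the same union. Each remaining set contains a point that lies in no other. Suppose at least $\mathfrak s+1$ sets remain. The union of the first $\mathfrak s+1$ has mass at most $2(\mathfrak s+1)\gamma<1/2$, so each of $\{h_0=1\}$ and $\{h_0=-1\}$ contains a point outside it. This gives an anchored star of size $\mathfrak s+1$, a contradiction.

Thus every finite union, and hence every countable union, has mass at most $2\mathfrak s\gamma$. A countable union $R_0$ of maximal mass contains every $D_h$ up to a null set. Lemma 1 with $R=R_0\cup\{h_0\ne\hat G\}$ gives $\Pi\le(6\mathfrak s+9)\gamma\le9\mathfrak s\gamma$.

**Lower bound.** Let
$$\ell=\min\{\lfloor(\mathfrak s+1)/4\rfloor,\lfloor1/(2\gamma)\rfloor\}\ge\min\{\mathfrak s/6,1/(4\gamma)\}.$$
By pigeonhole there is an anchored star of size $2\ell$ on whose points $x_1,\dots,x_{2\ell}$ the function $h_0$ is constant. By symmetry, take this value to be $-1$. Give $(X,\hat G)$ the following law, and include an independent uniform variable in $Z$.

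| $(X,\hat G)$ | $(x_i,-1)$ for each $i$ | $(x_-,-1)$ | $(x_-,+1)$ | $(x_+,+1)$ |
|---|---|---|---|---|
| mass | $\gamma/2$ | $1/2-\ell\gamma$ | $\gamma/2$ | $(1-\gamma)/2$ |

Then $\hat G$ is balanced and $h_1,\dots,h_{2\ell}\in\mathcal U_{=\gamma}$. The witness $g=\frac12\sum_{i=1}^{\ell}(h_{2i}-h_{2i-1})$ has $\|\mu\|=\ell$. It equals $\pm1$ on the points $x_i$, whose total mass is $\ell\gamma\le1/2$, and it vanishes on the anchors. Lemma 2(b) gives $\Pi\ge\ell(\gamma/2-\alpha)\ge\ell\gamma/4$. ∎

## B Proofs for Section 5

### B.1 Upper bound in Theorem 2

We apply Lemma 1 to two sets. The set $R=\{|z|\le|y|\}$ contains every disagreement between $h_a$ and $\hat G$, and $P(R)\le\tau\,\mathbb E|y|\le4\gamma\sqrt d$.

For $\alpha>0$, take instead $R=\{|z|\le L\}$ with $L=2\sqrt{\log(\gamma/\alpha)}$. Then $P(R)\le4\gamma L$. With $\bar\Phi$ the standard normal tail and $|a|\le1$,
$$P(h_a\ne\hat G,\ |z|>L)\le\tau\int_L^\infty\bar\Phi(v)\,dv\le2\gamma e^{-L^2/2}=2\alpha^2/\gamma\le\alpha.$$
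Together with $\Pi\le1/2$, these give the upper bound. ∎

### B.2 An explicit cap integral

Let $n\ge2$ and let $\sigma$ be the uniform probability measure on $S^n\subset\mathbb R^{n+1}$. One coordinate has density $k_n(1-s^2)^{(n-2)/2}$ on $[-1,1]$, where $k_n\ge1/2$. For $\xi\in S^n$ define the complex measure
$$\nu_\xi(da)=\frac{a\cdot\xi-4\mathrm i}{(1-4\mathrm i\,a\cdot\xi)^{n+1}}\,\sigma(da).$$
Also put
$$D(s,t)=(17-16s^2-16t^2)^2+64s^2t^2.$$
This is positive on $[-1,1]^2$, since $st=0$ forces the first bracket to be at least $1$.

**Lemma 3.** *The measure $\nu_\xi$ has total mass $0$ and norm at most $5$. For $\omega\in S^n$, $|t|<1$ and $s=\xi\cdot\omega$,*
$$\big|\nu_\xi\{a:a\cdot\omega>t\}\big|=\frac{k_n}{n}\,(s^2+16t^2)^{1/2}\,(1-t^2)^{n/2}\,D(s,t)^{-(n+1)/4}.$$

**Proof.** The density of $\nu_\xi$ has modulus at most $\sqrt{17}$, which bounds the norm.

Fix a real $\beta\in(-1,1)$ and draw $a'\sim\sigma$. Writing $\perp$ for the component orthogonal to $\xi$, define $a\in S^n$ by the Möbius map
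$$a\cdot\xi=\frac{a'\cdot\xi+\beta}{1+\beta\,a'\cdot\xi},\qquad a_\perp=\frac{\sqrt{1-\beta^2}\;a'_\perp}{1+\beta\,a'\cdot\xi}.$$
The direction of the orthogonal component is unchanged. A one-dimensional change of variables therefore shows that $a$ has density $(1-\beta^2)^{n/2}(1-\beta\,a\cdot\xi)^{-n}$ with respect to $\sigma$.

The event $a\cdot\omega>t$ is the event
$$a'\cdot\big((s-\beta t)\xi+\sqrt{1-\beta^2}\,\omega_\perp\big)>t-\beta s.$$
The vector in parentheses has squared length
$$Q=1-2\beta st+\beta^2(s^2+t^2-1)=(t-\beta s)^2+(1-\beta^2)(1-t^2).$$
Hence, with $r=(t-\beta s)/\sqrt Q$,
$$\int_{a\cdot\omega>t}\frac{(1-\beta^2)^{n/2}}{(1-\beta\,a\cdot\xi)^n}\,\sigma(da)=k_n\int_r^1(1-v^2)^{(n-2)/2}\,dv.$$

We have $1-r^2=(1-\beta^2)(1-t^2)/Q$ and $\partial_\beta r=(1-t^2)(\beta t-s)Q^{-3/2}$. Differentiating in $\beta$ and dividing by $n(1-\beta^2)^{(n-2)/2}$ gives
$$I(\beta):=\int_{a\cdot\omega>t}\frac{a\cdot\xi-\beta}{(1-\beta\,a\cdot\xi)^{n+1}}\,\sigma(da)=\frac{k_n}n(s-\beta t)(1-t^2)^{n/2}Q^{-(n+1)/2}.$$

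The function $I$ is analytic on the strip $|\operatorname{Re}\beta|<1$. By the identity theorem,
$$I^2Q^{n+1}=(k_n/n)^2(s-\beta t)^2(1-t^2)^n$$
throughout the strip. Taking moduli at $\beta=4\mathrm i$, where $|Q|^2=D(s,t)$, proves the formula.

Over the whole sphere, the undifferentiated integral equals $1$ for every real $\beta\in(-1,1)$. The same differentiation and continuation show that $\nu_\xi$ has total mass $0$. ∎

### B.3 Concentration at one cap height

Put $p=9/8$ and $t_*=\sqrt{47/128}\in(1/2,2/3)$.

**Lemma 4.** *For all $n$ above an absolute constant, there is a number $0<A_n\le e^{Cn}$ such that*
$$b_n(t)=\Big(\int\big|A_n\,\nu_\xi\{a:a\cdot\omega>t\}\big|^p\,\sigma(d\xi)\Big)^{1/p},$$
*which does not depend on $\omega$, satisfies*
$$b_n(t)\le Ce^{-cn(|t|-t_*)^2}\ \text{ for all }t,\qquad b_n(t)\ge c\ \text{ for }|t-t_*|\le3/\sqrt n.$$

**Proof.** For $|t|\ge1$ we have $b_n(t)=0$, since $\nu_\xi$ has total mass $0$. For $|t|<1$, Lemma 3 gives
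$$b_n(t)^p=A_n^p\,k_n(k_n/n)^p\int_{-1}^1W(s,t)\,\Psi(s,t)^{(n-2)p/4}\,ds,$$
where
$$W=(s^2+16t^2)^{p/2}(1-t^2)^pD^{-3p/4},\qquad\Psi=\frac{(1-s^2)^{16/9}(1-t^2)^2}{D}.$$
Both functions are continuous on $[-1,1]^2$, and $\Psi$ vanishes on the boundary.

*The maxima of $\Psi$.* In the interior, put $x=s^2\in[0,1)$ and $r=1/(1-t^2)\ge1$. Then
$$r^2D=(1+16x)^2r^2-32(18x-1)r+256.$$
Completing the square gives
$$\frac1\Psi=\frac{(1+16x)^2}{(1-x)^{16/9}}\,\big(r-r_0(x)\big)^2+256\cdot68\,m(x),\tag{3}$$
where
$$r_0(x)=\frac{16(18x-1)}{(1+16x)^2},\qquad m(x)=\frac{x}{(1-x)^{7/9}(1+16x)^2}.$$
At a global maximum of $\Psi$, either $r=1$ or $r=r_0(x)>1$.

On $r=1$ we have $\Psi=v^{16/9}/(1+16v)^2$ with $v=1-x$, and this has its unique maximum at $v=1/2$. Since $r_0(1/2)=128/81>1$, equation (3) shows that this point is not a global maximum.

Thus $r=r_0(x)>1$. This inequality persists under small changes of $x$, so $x$ is a local minimizer of $m$ in $(0,1)$. Now
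$$(\log m)'(x)=\frac{(2x-1)(128x-9)}{9x(1-x)(1+16x)}.$$
The only local minimizer in $(0,1)$ is $x=1/2$, and $m''(1/2)>0$. Hence $\Psi$ attains its maximum $\Psi_*$ exactly at the four points $(\pm2^{-1/2},\pm t_*)$. Near each of them, $(x,\,r-r_0(x))$ are smooth local coordinates, so (3) shows that the maxima are nondegenerate.

*The integral.* Let $\delta^2=(|s|-2^{-1/2})^2+(|t|-t_*)^2$. Nondegeneracy and compactness give $\Psi/\Psi_*\le e^{-c\delta^2}$ and $W\le C$ on the whole square. Near the four maxima we also have $\Psi/\Psi_*\ge e^{-C\delta^2}$ and $W\ge c$.

Choose $A_n$ so that
$$b_n(t)^p=\sqrt n\int_{-1}^1W\,(\Psi/\Psi_*)^{(n-2)p/4}\,ds.$$
Since $k_n\ge1/2$, we have $A_n\le e^{Cn}$. Integrating the Gaussian upper bound in $s$ proves the first claim. Restricting the integral to $|s-2^{-1/2}|\le n^{-1/2}$ proves the second. ∎

### B.4 Lower bound in Theorem 2

Let $J$ be an integer above a large absolute constant, with $J\le1/(4\tau)$ and $J^2+2\le d$.

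**Layers.** For each integer $j\in(J/2,J]$ put $n=j^2$, and view $S^n$ as the unit sphere in the first $n+1$ coordinates of $y$. Let $\rho_j$ be the Euclidean norm of those coordinates. For $\xi\in S^n$ define
$$f_{j,\xi}(Z)=A_n\,\nu_\xi\{a:a\cdot y>z\}=-\frac{A_n}2\int h_a(Z)\,\nu_\xi(da).$$
The second equality holds because $\nu_\xi$ has total mass $0$. It shows that the real and imaginary parts of $f_{j,\xi}$ are witnesses for $\mathcal U_{=\gamma}$, with measures of norm at most $e^{CJ^2}$.

The function $f_{j,\xi}$ vanishes when $|z|\ge\rho_j$. Its $L^p$ norm over $\xi$ is $B_j(Z):=b_n(z/\rho_j)$.

Let $q=17/16$, so that $1<q<p$. Since $z$ and $\rho_j$ are independent, Lemma 4 gives
$$\mathbb E B_j^q\le\frac\tau2\,\mathbb E[\rho_j]\int b_n(t)^q\,dt\le C\tau.\tag{4}$$

Define the events
$$E_j=\{|z-t_*j|\le1/4,\ |\rho_j-j|\le3\}.$$
They are disjoint because $t_*>1/2$. Since $\mathbb E(\rho_j-j)^2\le\mathbb E(\rho_j^2-n)^2/n\le3$, we have $P(E_j)\ge\frac\tau{10}\cdot\frac23$. On $E_j$,
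$$|z/\rho_j-t_*|\le\frac{1/4+3t_*}{j-3}\le\frac3j,$$
so $B_j\ge c$ there.

**Superposition.** For each $j$, draw independent uniform directions $\xi_{j1},\dots,\xi_{jM}$, and write $f_{ji}=f_{j,\xi_{ji}}$. Let $\theta_{ji},\theta'_{ji}$ be independent copies of a symmetric $p$-stable variable $\theta$, with characteristic function $e^{-|v|^p}$. Its absolute moments of orders $1$ and $q$ are finite. For a constant $\lambda\in(0,1)$, put
$$g=\lambda M^{-1/p}\sum_{j,i}\big(\theta_{ji}\operatorname{Re}f_{ji}+\theta'_{ji}\operatorname{Im}f_{ji}\big).$$
Every realization of $g$ is a witness, and
$$P(g\ne0)\le P(|z|<\rho_J)\le2\tau J\le1/2.$$

Given $Z$ and the directions, $g$ has the law of $\lambda S\theta$, where
$$S^p=\frac1M\sum_{j,i}\big(|\operatorname{Re}f_{ji}|^p+|\operatorname{Im}f_{ji}|^p\big).$$
Each summand lies between $|f_{ji}|^p$ and $2|f_{ji}|^p$. We now bound two moments of $S$, taking expectations over $Z$ and all the random choices.

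For the upper bound, Jensen's inequality and the subadditivity of $v\mapsto v^{q/p}$ give
$$\mathbb E[S^q\mid Z]\le\Big(2\sum_jB_j^p\Big)^{q/p}\le2\sum_jB_j^q.$$
By (4), $\mathbb ES^q\le C\tau J$.

For the lower bound, fix $Z\in E_j$. The variables $|f_{ji}|^p$, $i\le M$, are independent and bounded by $e^{CJ^2}$, and they have mean $B_j^p\ge c$. Take $M=\lceil e^{C'J^2}\rceil$ with $C'$ a large absolute constant. By Chebyshev's inequality, their average is at least $B_j^p/2$ with probability at least $1/2$. Hence $\mathbb E[S\mid Z]\ge c$ on $E_j$. Summing over the disjoint events gives $\mathbb ES\ge c\tau J$.

Since $T(v)\ge|v|-2|v|^q$, we obtain
$$\mathbb E\,T(g)\ge(c\lambda-C\lambda^q)\,\tau J.$$
Because $q>1$, a small absolute constant $\lambda$ makes the bracket positive. The triangle inequality also gives $\mathbb E\|\mu\|\le e^{CJ^2}$.

Choose a realization for which $\frac12\mathbb E_ZT(g)-\alpha\|\mu\|$ is at least its mean. Lemma 2(b) then provides a noiseless label, exactly fair to $h^*$, with
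$$\operatorname{opt}(\mathcal U_{=\gamma})\ge c_1\gamma J-\alpha e^{C_1J^2}\tag{5}$$
for absolute constants $c_1,C_1>0$.

**Choice of $J$.** Let $\Lambda=\Delta/\gamma$ and $J=\lfloor c_2\Lambda\rfloor$, where $c_2=\min\{1/16,C_1^{-1/2}\}$.

If $\Lambda$ exceeds a large absolute constant, then $J$ meets the conditions above and $\alpha e^{C_1J^2}\le\gamma\le c_1\gamma J/2$. So (5) is at least $c\Delta$.

Otherwise $\Delta\le C\gamma$. Take $g=(h_a-h_{-a})/2$ for a unit vector $a$. It has $\|\mu\|=1$, and it equals $\pm1$ on a set of mass $2\gamma\le1/2$ and $0$ elsewhere. Lemma 2(b) gives $\operatorname{opt}(\mathcal U_{=\gamma})\ge\gamma-\alpha\ge\gamma/2\ge c\Delta$. ∎

## C Proofs for Section 6

Put $u=|a|^{-2}$. Then
$$\psi_u(z):=\mathbb E[h_a\mid z]=\operatorname{erf}\big(z\sqrt{u/2}\big),\qquad\partial_u\psi_u(z)=\frac{z\,e^{-uz^2/2}}{\sqrt{2\pi u}}.\tag{6}$$
If $F$ depends only on $z$, then $\mathbb E[Fh_a]=m_F(u):=\mathbb E[F\psi_u]$.

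The ratio $\tan(\pi(1-\eta)\gamma)/\tau$ lies in $[1-\pi\eta/2,\,1-\eta]$. For small $\eta$, the set $\mathcal U_{\gamma,\eta}$ therefore corresponds to $u\in[1,u_1]$ for some $u_1\in[1+2\eta,1+4\eta]$.

### C.1 Upper bounds in Theorem 3

For the labels considered, replacing $F$ by $\mathbb E[F\mid z]$ preserves both its error and $\mathbb E[F\hat G]$. So we may take the naïve solution $\hat F$ to depend only on $z$.

**Part (a).** We have $|m_{\hat F}(1)|\le2\alpha+2\gamma$ and $m_{\hat G}(1)=1-2\gamma\ge1/2$. A correction by $\hat G$ with $|\kappa|\le4\gamma$ is therefore feasible. Adding (2) gives the bound $6\gamma$.

**Part (b).** Let $k=\lceil2K\rceil$ and $B=\{|z|\le4\sqrt k\}$, so that $P(B)\le16\gamma\sqrt k$. We may assume $P(B)\le1/8$, since otherwise the bound is trivial.

Normalizing $e^{-z^2/2}P(dz)$ gives a centered Gaussian law $\mathsf N$ with variance at most $1$. Hypercontractivity [16] states that a polynomial $w$ of degree at most $2k$ satisfies $\|w\|_{L^4(\mathsf N)}\le3^k\|w\|_{L^2(\mathsf N)}$. By Hölder's inequality, $\|w\|_2\le9^k\|w\|_1$. By Cauchy–Schwarz,
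$$\int_{B^c}|w|\,d\mathsf N\le\sqrt2\,e^{-4k}9^k\|w\|_1\le\tfrac12\|w\|_1.$$
Thus $\int_{B^c}|w|\,d\mathsf N\le\int_B|w|\,d\mathsf N$.

For any classifier $F(z)$, the functional $w\mapsto-\int_{B^c}Fw\,d\mathsf N$ on these polynomials therefore has norm at most $1$ with respect to $L^1(B,\mathsf N)$. By Hahn–Banach, we can change $F$ on $B$ to obtain a classifier $F^\circ$ with $\int F^\circ w\,d\mathsf N=0$ for all such $w$.

In (6), expand $e^{-(u-1)z^2/2}$ to order $k-1$ in $u-1$. The polynomial terms integrate to zero against $F^\circ$. For $u\in[1,u_1]$, the remainder gives
$$|m_{F^\circ}'(u)|\le\frac{\tau(4\eta)^k}{2\sqrt{2\pi}}\int|z|\frac{(z^2/2)^k}{k!}e^{-z^2/2}\,dz\le2\gamma(4\eta)^k\le2\gamma\eta^{K}=2\alpha,$$
where we used $\eta\le1/16$. Hence $|m_{F^\circ}(u)-m_{F^\circ}(1)|\le2\alpha$ on $[1,u_1]$.

Apply this construction to both $\hat F$ and $\hat G$. We have
$$|m_{\hat F^\circ}(1)|\le2\alpha+2\gamma+2P(B),\qquad m_{\hat G^\circ}(1)\ge1-2\gamma-2P(B)\ge1/4.$$
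Correct $\hat F^\circ$ by $\hat G^\circ$ with $\kappa=m_{\hat F^\circ}(1)/m_{\hat G^\circ}(1)$. The result $F$ has $m_F(1)=0$ and $|m_F|\le2\alpha$ on $[1,u_1]$, so it is feasible. By (2), its excess error is at most $2\gamma+P(B)+|\kappa|\le C\gamma\sqrt k$. ∎

### C.2 Lower bound in Theorem 3

**The label.** Let $Y=\operatorname{sign}(z)$ for $|z|\le z_0$ and $Y=-\operatorname{sign}(z)$ otherwise. Choose $z_0$ by continuity so that $m_Y(1)=0$. Then $Y$ is exactly fair to every member of $\mathcal U_{=\gamma}$. Since $|\psi_1|$ increases with $|z|$, we have $P(|z|\le z_0)\ge1/2$, and hence $z_0\ge1/(2\tau)$.

**A target function.** Let
$$k=\big\lfloor\min\{K/4,\,1/(64\tau^2)\}\big\rfloor,\qquad N=\lceil k/\eta\rceil.$$
Then $4\sqrt k\le z_0$. Taking $c_0$ small and $C_0$ large makes $k$ exceed any desired absolute constant. Define
$$w(x)=\sum_{i=0}^k\binom{N+k}{i}x^{N+k-i}(1-x)^i,\qquad g_0(z)=\frac{z}{4\sqrt k}\,w\big(e^{-z^2/(2N)}\big).$$

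The factor $w(e^{-z^2/(2N)})$ is the probability that at most $k$ of $N+k$ independent standard exponential variables fall below $z^2/(2N)$. We bound it in two ways.

- The expected number that fall below is at most $z^2$. By Markov's inequality, the factor is at least $1/2$ when $z^2\le k/2$.
- The $(k+1)$-st smallest variable is stochastically dominated by $\mathrm{Gamma}(k+1)/N$. By a Chernoff bound, the factor is at most $2^{k+1}e^{-z^2/4}$, which is at most $e^{-z^2/8}$ when $|z|\ge4\sqrt k$.

It follows that $|g_0|\le1$, and that
$$\int_{z^2\le k/2}|g_0|\,dz\ge\frac{\sqrt k}{16},\qquad\int_{|z|>4\sqrt k}|g_0|\,dz\le2.$$
Since $Y$ and $g_0$ have the same sign on $|z|\le z_0$,
$$1-\mathbb E|Y-g_0|=\mathbb E[Yg_0]\ge\tau\sqrt k/80-\tau.\tag{7}$$

**Approximating it by a witness.** The polynomial $w$ involves only the powers $x^N,\dots,x^{N+k}$. The absolute values of its coefficients sum to at most
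$$2^k\sum_{i\le k}\binom{N+k}i\le\Gamma:=(C/\eta)^k.$$
By (6), $g_0$ is a linear combination of functions $\partial_u\psi_u$ with $u\in[1,1+\eta]$, whose absolute coefficients sum to at most $C\Gamma$.

Replace each derivative by a forward difference with step $1/\Gamma\le\eta$. For $u\ge1$ we have $|\partial_u^2\psi_u|\le C(|z|+|z|^3)e^{-z^2/2}$, so this changes $g_0$ by at most $C\tau$ in $L^1(P)$. The result is a finite combination of functions $\psi_u$ with $u\in[1,1+2\eta]$, whose absolute coefficients sum to at most $C\Gamma^2$.

Finally, replace each $\psi_u$ by the average of $h_a$ over the sphere $|a|=u^{-1/2}$. As $d\to\infty$, we have $|y|/\sqrt d\to1$ in probability, and $\sqrt d$ times a coordinate of a uniform unit vector tends to a standard normal variable. This bounded average therefore converges to $\psi_u$ in $L^1(P)$.

For large $d$ we obtain a witness $g$ for $\mathcal U_{\gamma,\eta}$ with $\mathbb E|g-g_0|\le C\tau$. Since $\eta\le c_0$ and $4k\le K$,
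$$\|\mu\|\le C\Gamma^2\le C\eta^{-4k}\le C\gamma/\alpha.$$
Lemma 2(a) and (7) now give
$$\operatorname{opt}(\mathcal U_{\gamma,\eta})\ge\tau\sqrt k/160-C\gamma\ge c\min\{1,\gamma\sqrt K\},$$
while $\operatorname{opt}(h)=0$ for every $h\in\mathcal U_{=\gamma}$. ∎
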